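\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\pto}{\overset{p}{\to}}
\newcommand{\dto}{\overset{d}{\to}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\title{An Elementary Proof for the ICM-based $\chi^2$ Specification Test}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Integrated Conditional Moment (ICM) test of Jiang and Tsyawo is a Wald test with a singular limiting covariance matrix. Its null distribution, local power, and consistency were derived from an expansion of $U$-statistic variance estimators and a perturbation theory of regularized inverses. This paper proves the same four-part theorem using neither. The smaller eigenvalue of the estimated covariance matrix is at most the mean square of one estimated influence function, so a crude $n^{-1/4}$ bound on that function determines the rank. The only limit theorems needed are the law of large numbers and the central limit theorem for $iid$ sums. The original moment condition of order $4+\varepsilon$ is removed. Regularity conditions that the original argument uses tacitly are stated, and examples show that the theorem fails without them.

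\medskip
\noindent\textit{Keywords:} specification test, regularized Wald statistic, singular covariance, $U$-statistic

\medskip
\noindent\textit{JEL classification: C12, C21, C52}
\end{abstract}

\section{Introduction}

A test of a conditional moment restriction should detect misspecification of any form and have tabulated critical values. Conditional moment tests \citep{newey1985} have $\chi^2$ limits but examine finitely many moments. ICM tests \citep{bierens1982} examine all of them, at the price of a null distribution that depends on the data-generating process \citep{bierens1997}. \citet{jt}, henceforth JT, combine one statistic of each kind in a bivariate Wald statistic. Their main result, Theorem 3.2,\footnote{Numbers refer to the revised version of JT, which treats both $n^{-1/2}$ and $n^{-1/4}$ local alternatives.} gives a $\chi^2_1$ null limit, the power against two sequences of local alternatives, and consistency.

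The difficulty is that the $2\times2$ covariance matrix has rank one under the null, and generalized inverses converge only when the rank is estimated correctly \citep{andrews1987}. Following \citet{lutkepohl1997}, JT discard the smaller sample eigenvalue when it falls below a threshold $c_n\gg n^{-1/2}$. The usual justification is that the whole matrix is estimated with error $o_p(c_n)$; see also \citet[Remark 2.3]{xu2021}. Accordingly, JT take a root-$n$ rate from \citet[Theorem 2]{maesono1998} and then apply Proposition 9.1 and Corollary 9.3 of \citet{dufour2016}. We know of no other proof of their theorem.

This paper needs no rate for the matrix. The estimator is a Gram matrix $\wt\Omega=(n-1)^{-1}\sum_i\wh\xi_i\wh\xi_i^\top$, so for any unit vector $v$ its smaller eigenvalue satisfies
\[
\lambda_2\le\frac1{n-1}\sum_{i=1}^n(v^\top\wh\xi_i)^2 .
\]
Take $v$ in the null space of the limit. Because the right side is a square, it suffices to bound $v^\top\wh\xi_i$ by $O_p(n^{-1/4})$ in root mean square, and H\"older's inequality is enough for that.

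This route has three advantages. First, it is self-contained: the two imported theories are replaced by one short lemma, which reuses the estimates needed for asymptotic normality. Second, it requires no moment of the influence function beyond the second. Third, it treats the null and both local alternatives at once. That includes the $n^{-1/4}$ alternatives, where JT's bound $O(n^{-1/4})$ on the drift of the covariance matrix can exceed $c_n$.

Several ingredients are borrowed. The statistic, its influence function, and the limits are JT's. The projection of a $U$-statistic is due to \citet{hoeffding1948}, and its estimation by row averages to \citet{sen1960}. That zero eigenvalues of a Gram-type matrix are estimated at a squared rate is familiar from rank testing and factor models; see \citet{robin2000} and \citet[Proposition 1]{lam2012}. Our contribution is to apply this principle to the estimated influence values.

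Section \ref{sec:frame} sets up the framework, Section \ref{sec:test} states the results, and Section \ref{sec:concl} concludes. The supplementary material contains the complete proof (Sections \ref{sec:lemma} and \ref{sec:proofs}) and the counterexamples (Section \ref{sec:examples}).

\paragraph{Notation:} A dagger marks an independent copy, and $|\cdot|$ is the Euclidean norm. For an array $x=(x_1,\dots,x_n)$, put $\E_nx=n^{-1}\sum_ix_i$ and $\|x\|_n=(\E_n|x|^2)^{1/2}$. A function of one observation is identified with the array of its sample values, and arrays are multiplied entry by entry. By Markov's inequality, $\|f\|_n=\|f\|_{L^2}\,O_p(1)$.

\section{The Framework}\label{sec:frame}

\subsection{The model and the hypotheses}

The data are copies $D_1,\dots,D_n$ of $D=(X,Z)$. Let $U(X;\theta)$ be a scalar residual with gradient $-G(X;\theta)$ in $\theta\in\Theta\subset\mathbb R^k$, and let $\wh\theta$ estimate $\theta_o$. Write
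\[
u=U(X;\theta_o),\qquad \wh u=U(X;\wh\theta),\qquad G=G(X;\theta_o),\qquad \wh G=G(X;\wh\theta),
\]
where $\E u=0$. The test of mean independence is the case $U(X;\theta)=X-\theta$ with $\wh\theta=\E_nX$. The four hypotheses take the form
\[
\E[u\mid Z]=\rho_n\,a(Z),\qquad
\rho_n=0\ \ (\HH_o),\quad n^{-1/2}\ \ (\HH_{an}),\quad n^{-1/4}\ \ (\HH_{an}'),\quad 1\ \ (\HH_a),
\]
where $a=a(Z)$ is non-degenerate with mean zero.

\subsection{The ICM metric as a bilinear form}

Let $K$ be a symmetric kernel and $K_{ij}=K(Z_i,Z_j)$. For a function $f$ of $D$ and an array $x$, define
\[
Kf=\E[K(Z,Z^\dagger)f^\dagger\mid Z],\qquad (K_nx)_i=\frac1{n-1}\sum_{j\ne i}K_{ij}x_j .
\]
Both operators are symmetric: $\E[fKw]=\E[wKf]$ and $\E_n[xK_ny]=\E_n[yK_nx]$. As in JT, $K$ is an ICM kernel, so that $\mathrm{ICM}(a\mid Z):=\E[aKa]>0$.

The user chooses a function $h=h(Z)$, which enters the test only through $\wh h=h-\E_nh$. We may therefore suppose that $\E h=0$. JT's parameter and its estimator are
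\[
\delta_h=\big(\E[uKh],\ \E[uK(u-h)]\big)^\top,\qquad
\wh\delta_h=\big(\E_n[\wh uK_n\wh h],\ \E_n[\wh uK_n(\wh u-\wh h)]\big)^\top .
\]
We study one linear combination at a time. For a fixed $v\in\mathbb R^2$, put
\[
w=v_1h+v_2(u-h),\qquad g_w=(v_2G^\top,\ v_1-v_2)^\top ,
\]
and define $\wh w$ and $\wh g_w$ in the same way from $\wh h,\wh u,\wh G$. The letter $w$ always carries its coefficient vector $v$ with it; in particular $w=u$ means $v=(1,1)^\top$. Then
\[
\delta(w):=v^\top\delta_h=\E[uKw],\qquad \wh\delta(w):=v^\top\wh\delta_h=\E_n[\wh uK_n\wh w].
\]

\section{Test Statistic and Theoretical Properties}\label{sec:test}

\subsection{Asymptotic Distribution}

The first assumption collects Assumptions 3.1--3.4 of JT.

\begin{assumption}\label{as:jt}
(a) The $D_i$ are $iid$.
(b) $\E K(Z,Z^\dagger)^4+\E u^4+\E h^4<\infty$.
(c) $G(x;\cdot)$ is continuous, $G(X;\theta)\in L^2$ for each $\theta$, and $U(X;\theta)=u-G(X;\bar\theta)^\top(\theta-\theta_o)$ for some $\bar\theta$ between $\theta$ and $\theta_o$.
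(d) $\wh\theta-\theta_o=\E_n\xi_\theta+o_p(n^{-1/2})$, where $\xi_\theta=\xi_\theta(D)\in L^2$ has mean zero.
\end{assumption}

JT apply the law of large numbers to $G$ at an estimated parameter value. For this step the moment bound in (c) must be read as locally uniform in $\theta$.

\begin{assumption}\label{as:dom}
$m(r):=\sup_{|\theta-\theta_o|\le r}|G(X;\theta)-G|$ belongs to $L^2$ for some $r>0$.
\end{assumption}

For a fixed law, dominated convergence then gives
\begin{equation}\label{eq:m}
\lim_{r\downarrow0}\ \limsup_{n\to\infty}\ \E\, m(r)^2=0 .
\end{equation}
Under $\HH_{an}$ and $\HH_{an}'$ the law of $D$ changes with $n$, and JT specify only the conditional mean. We understand a local alternative as a sequence of models on one probability space, with a common $Z$, such that \eqref{eq:m} holds and $(u,G,\xi_\theta)$ converges in $L^4\times L^2\times L^2$ to its counterpart in a null model. The standard example adds $\rho_na(Z)$ to the error of a regression.

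Let $\zeta=(\xi_\theta^\top,h)^\top$, and define
\begin{equation}\label{eq:xi}
\xi(w)=uKw+wKu-2\delta(w)-H(w)^\top\zeta,\qquad H(w)=\E[g_uKw+g_wKu].
\end{equation}
This variable has mean zero and is linear in $v$, say $\xi(w)=v^\top\xi_h$. The vector $\xi_h$ is JT's influence function; in their notation $\xi(h)=2\xi_{h,1}$ and $\xi(u)=2\xi_{h,2}$.

\begin{lemma}\label{lem:lin}
Under Assumptions \ref{as:jt} and \ref{as:dom} and any of the four hypotheses,
$\wh\delta(w)-\delta(w)=\E_n\xi(w)+o_p(n^{-1/2})$.
\end{lemma}

Let $\Omega_o$ and $\Omega_a$ denote $\operatorname{Var}(\xi_h)$ in the null model and under $\HH_a$. We write $\Omega$ for $\Omega_a$ under $\HH_a$ and for $\Omega_o$ otherwise. In the null model $Ku=0$, hence $\xi(u)=0$ and
\[
\Omega_o=\sigma^2ee^\top,\qquad e=(1,-1)^\top,\qquad \sigma^2=\E[\xi(h)^2]=4\E[\xi_{h,1}^2].
\]

\begin{theorem}[JT, Theorem 3.1]\label{thm:clt}
Under Assumptions \ref{as:jt} and \ref{as:dom} and any of the four hypotheses, $\sqrt n(\wh\delta_h-\delta_h)\dto\mathcal N(0,\Omega)$. Consequently $\sqrt n\,\wh\delta_h\dto\mathcal N(\mu,\Omega_o)$, where
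\begin{enumerate}[(i)]
\item $\mu=0$ under $\HH_o$;
\item $\mu=\E[hKa]\,e$ under $\HH_{an}$; and
\item $\mu=(0,\mathrm{ICM}(a\mid Z))^\top$ under $\HH_{an}'$, if $\E[hKa]=0$.
\end{enumerate}
\end{theorem}

\subsection{Test Statistic}

Let $\wh\xi_\theta$ be the array of estimated values of $\xi_\theta$, and $\wh\zeta=(\wh\xi_\theta^\top,\wh h)^\top$. The sample analog of \eqref{eq:xi} is
\[
\wh\xi(w)=v^\top\wh\xi_h=\wh uK_n\wh w+\wh wK_n\wh u-2\wh\delta(w)-\wh H(w)^\top\wh\zeta,\qquad
\wh H(w)=\E_n[\wh g_uK_n\wh w+\wh g_wK_n\wh u].
\]
Let $\wt\Omega=\frac n{n-1}\E_n[\wh\xi_h\wh\xi_h^\top]$ have eigenvalues $\lambda_1\ge\lambda_2$ and orthonormal eigenvectors $\gamma_1,\gamma_2$. The regularized inverse and the test statistic are
\[
\wh\Omega^-=\lambda_1^{-1}\gamma_1\gamma_1^\top+\mathbf 1(\lambda_2>c_n)\,\lambda_2^{-1}\gamma_2\gamma_2^\top,
\qquad T_{h,n}=n\,\wh\delta_h^\top\wh\Omega^-\wh\delta_h .
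\]
The test rejects when $T_{h,n}>\chi^2_{1,1-\alpha}$. Write $\Omega^-$ for the Moore--Penrose inverse of $\Omega$, and denote the plug-in error by
\[
\eta_n=\|\wh G-G\|_n+\|\wh\xi_\theta-\xi_\theta\|_n .
\]

\begin{assumption}\label{as:plug}
(a) $\Omega\ne0$.
(b) $\|\wh\xi_\theta-\xi_\theta\|_n=o_p(1)$.
(c) If $\HH_a$ holds and $\Omega_a$ has rank one, then $\eta_n^2=o_p(c_n)$.
\end{assumption}

Part (a) is taken for granted by JT, who state that $\operatorname{rank}\Omega\ge1$ and divide by $\sigma^2$. They do not specify $\wh\xi_\theta$, and their proof treats $\wt\Omega$ as root-$n$ consistent. Parts (b) and (c) say what we need of the plug-in estimates instead. For the test of mean independence, $G\equiv1$ and $\wh\xi_\theta=\wh u$, so $\eta_n=O_p(n^{-1/2})$ and Assumptions \ref{as:dom} and \ref{as:plug}(b)--(c) hold automatically. The same is true of linear least squares and instrumental variables when the regressors and instruments have fourth moments.

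The next lemma takes the place of a rate for $\wt\Omega$.

\begin{lemma}\label{lem:key}
Let $s(w)=\|Ku\|_{L^2}+\|Kw\|_{L^2}$. Under Assumptions \ref{as:jt}, \ref{as:dom}, and \ref{as:plug}(b) and any of the four hypotheses, $\eta_n=o_p(1)$ and
\[
\|\wh\xi(w)-\xi(w)\|_n=\big(n^{-1/4}+\eta_n\,s(w)\big)\,O_p(1).
\]
\end{lemma}

\begin{theorem}[JT, Theorem 3.2]\label{thm:main}
Let Assumptions \ref{as:jt}--\ref{as:plug} hold, and let $c_n=Cn^{-1/2+\iota}$ with $C>0$ and $\iota\in(0,1/2)$. Then $\wh\Omega^-\pto\Omega^-$ under each of the four hypotheses. Moreover,
\begin{enumerate}[(i)]
\item under $\HH_o$, $T_{h,n}\dto\chi^2_1$;
\item under $\HH_{an}$, $\PP(T_{h,n}>\chi^2_{1,1-\alpha})\to\PP(\chi^2_1(b_o)>\chi^2_{1,1-\alpha})$, with non-centrality parameter
\[
b_o=\frac{(\E[hKa])^2}{4\E[\xi_{h,1}^2]};
\]
\item under $\HH_{an}'$ with $\E[hKa]=0$, the same holds with $b_o$ replaced by
\[
b_o'=\frac{\mathrm{ICM}(a\mid Z)^2}{16\E[\xi_{h,1}^2]}>0;
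\]
\item under $\HH_a$, $\PP(T_{h,n}>\chi^2_{1,1-\alpha})\to1$ if $\delta_h\notin\mathcal M_0:=\ker\Omega_a$.
\end{enumerate}
\end{theorem}

\begin{remark}
JT's hypothesis $\E|\xi_h|^{4+\varepsilon}<\infty$ is not needed. Of the threshold, the proof uses only $c_n\pto0$ and $\sqrt n\,c_n\pto\infty$. It therefore also covers the data-dependent choice $c_n=\lambda_1n^{-1/3}$ that JT use in practice.
\end{remark}

\begin{remark}
With Assumption \ref{as:jt} and the $4+\varepsilon$ moment as its only hypotheses, the theorem would be false. Section \ref{sec:examples} shows that none of Assumptions \ref{as:dom}, \ref{as:plug}(a), and \ref{as:plug}(c) can be deleted. The last of these is used only for the convergence of $\wh\Omega^-$ under a rank-one fixed alternative, and plays no role in (i)--(iv). By \eqref{eq:rayleigh} below, it may be replaced by the rate $\wt\Omega-\Omega_a=O_p(n^{-1/2})$ from which JT's proof starts.
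\end{remark}

\section{Conclusion}\label{sec:concl}

The limit theory of the ICM-based $\chi^2$-test requires only two facts about the covariance estimator: it is consistent, and its quadratic form is small in the null direction. Both follow from one bound on the estimated influence values. The exponent $1/4$ in that bound is delivered by fourth moments, matches the slower local alternatives, and becomes $1/2$ on squaring, which is all that the threshold requires.

\newpage
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\renewcommand{\theequation}{S.\arabic{equation}}
\begin{center}\Large\bf Supplementary Material\end{center}

\section{Supporting Lemma}\label{sec:lemma}

The following estimates are classical. Part (b) is Sen's approximation, part (c) is Hoeffding's projection, and part (d) is a case of \citet{vonbahr1965}. We prove them so that nothing is imported.

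\begin{lemma}\label{lem:basic}
Let Assumption \ref{as:jt}(a)--(b) hold. Let $f,w,y$ be functions of $D$, possibly depending on $n$, with $f,w$ bounded in $L^4$ and $y$ bounded in $L^{4/3}$. Then
\begin{enumerate}[(a)]
\item $\|Kf\|_{L^4}\le\|K_{12}\|_{L^4}\|f\|_{L^2}$, and $\|K_nx\|_n\le B_n\|x\|_n$ for all arrays $x$, where $B_n=O_p(1)$;
\item $\|K_nf-Kf\|_n=O_p(n^{-1/2})$;
\item $\E_n[fK_nw]=\E_n[fKw+wKf]-\E[fKw]+O_p(n^{-1})$;
\item $\E_ny-\E y=O_p(n^{-1/4})$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Apply the Cauchy--Schwarz inequality to the definitions of $Kf$ and $K_nx$, followed in the first case by Jensen's inequality. This gives $B_n^2=(n-1)^{-2}\sum_{i\ne j}K_{ij}^2$, whose mean is at most $2\E K_{12}^2$.

(b) Given $D_i$, $(K_nf)_i$ is an average of $n-1$ $iid$ terms with mean $(Kf)_i$. Hence $\E\|K_nf-Kf\|_n^2\le\E[K_{12}^2f_2^2]/(n-1)=O(n^{-1})$.

(c) The remainder is the average over $i\ne j$ of
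\[
r_{ij}=K_{ij}f_iw_j-f_i(Kw)_i-w_j(Kf)_j+\E[fKw].
\]
These are bounded in $L^2$, since $\E[K_{12}^2f_1^2w_2^2]\le(\E K_{12}^4\,\E f^4\,\E w^4)^{1/2}$. Also $\E[r_{ij}\mid D_i]=\E[r_{ij}\mid D_j]=0$, so $r_{ij}$ and $r_{kl}$ are orthogonal unless $\{i,j\}=\{k,l\}$. The average thus has second moment $O(n^{-2})$.

(d) Put $M=\E|y|^{4/3}$ and split $y$ at the level $t=n^{3/4}$:
\[
\E|\E_ny-\E y|\le\big(n^{-1}\E[|y|^2;|y|\le t]\big)^{1/2}+2\E[|y|;|y|>t]\le(M^{1/2}+2M)\,n^{-1/4}.\qedhere
\]
\end{proof}

\section{Proofs of the Main Results}\label{sec:proofs}

Under each hypothesis, $u,w,Ku,Kw$ are bounded in $L^4$ and $g_u,g_w,\zeta$ are bounded in $L^2$. By H\"older's inequality, $g_uKw$ and $g_wKu$ are bounded in $L^{4/3}$. So Lemma \ref{lem:basic} applies.

\subsection{Proof of Lemma \ref{lem:lin}}

Let $\wh r=|\wh\theta-\theta_o|=O_p(n^{-1/2})$. For $r,\epsilon>0$,
$\PP(\|m(\wh r)\|_n>\epsilon)\le\PP(\wh r>r)+\epsilon^{-2}\E\,m(r)^2$,
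so $\|m(\wh r)\|_n=o_p(1)$ by \eqref{eq:m}. Now $|\wh u-u+G^\top(\wh\theta-\theta_o)|\le\wh r\,m(\wh r)$ and $\wh h-h=-\E_nh$. Therefore
\begin{equation}\label{eq:taylor}
\|\wh w-w+g_w^\top\E_n\zeta\|_n=o_p(n^{-1/2}).
\end{equation}
Since $\E_n\zeta=O_p(n^{-1/2})$, this and Lemma \ref{lem:basic}(a)--(b) give
\begin{equation}\label{eq:rootn}
\|\wh w-w\|_n+\|K_n\wh w-Kw\|_n=O_p(n^{-1/2}).
\end{equation}
Both displays hold for every $w$, including $w=u$. By the symmetry of $K_n$,
\begin{equation}\label{eq:split}
\wh\delta(w)=\E_n[uK_nw]+\E_n[(\wh u-u)K_n\wh w]+\E_n[(\wh w-w)K_nu].
\end{equation}
In the last two terms, replacing $K_n\wh w$ by $Kw$ and $K_nu$ by $Ku$ costs $O_p(n^{-1})$, by \eqref{eq:rootn} and Lemma \ref{lem:basic}(b). By \eqref{eq:taylor} and Lemma \ref{lem:basic}(d), their sum is then
\[
-\E_n[g_uKw+g_wKu]^\top\E_n\zeta+o_p(n^{-1/2})=-H(w)^\top\E_n\zeta+o_p(n^{-1/2}).
\]
Applying Lemma \ref{lem:basic}(c) to the first term of \eqref{eq:split} finishes the proof. \qed

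\subsection{Proof of Theorem \ref{thm:clt}}

Under a local alternative, let $\xi^\circ$ be the vector $\xi_h$ of the limiting null model; otherwise let $\xi^\circ=\xi_h$. Thus $\xi^\circ$ does not depend on $n$, and has mean zero and variance $\Omega$. By \eqref{eq:xi}, Lemma \ref{lem:basic}(a), and H\"older's inequality, $\xi_h\to\xi^\circ$ in $L^2$. Taking second moments gives
\begin{equation}\label{eq:circ}
\sqrt n\,|\E_n(\xi_h-\xi^\circ)|+\|\xi_h-\xi^\circ\|_n=o_p(1).
\end{equation}
By Lemma \ref{lem:lin} and the central limit theorem, $\sqrt n(\wh\delta_h-\delta_h)=\sqrt n\,\E_n\xi^\circ+o_p(1)\dto\mathcal N(0,\Omega)$. Finally, $Ku=\rho_nKa$, so
\[
\delta_h=\rho_n\E[hKa]\,e+\rho_n^2\,(0,\mathrm{ICM}(a\mid Z))^\top ,
\]
and $\sqrt n\,\delta_h\to\mu$ in cases (i)--(iii). \qed

\subsection{Proof of Lemma \ref{lem:key}}

Since $|\wh G-G|\le m(\wh r)$, we have $\eta_n=o_p(1)$. Put $R_n=n^{-1/4}+\eta_ns(w)$ and compare $\wh\xi(w)$ with $\xi(w)$ term by term. Lemma \ref{lem:lin} gives $\wh\delta(w)-\delta(w)=O_p(n^{-1/2})$.

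\emph{The products.} If $f$ is bounded in $L^4$, then $\max_i|f_i|\le(n\E_nf^4)^{1/4}=O_p(n^{1/4})$. Also $\max_i|\wh u_i-u_i|\le\sqrt n\|\wh u-u\|_n=O_p(1)$. Hence, by \eqref{eq:rootn},
\[
\|\wh uK_n\wh w-uKw\|_n\le\max_i|\wh u_i|\,\|K_n\wh w-Kw\|_n+\max_i|(Kw)_i|\,\|\wh u-u\|_n=O_p(n^{-1/4}).
\]
The same holds with $u$ and $w$ exchanged.

\emph{The estimation effect.} Write
\[
\E_n[\wh g_uK_n\wh w]-\E[g_uKw]
=\E_n[\wh g_u(K_n\wh w-Kw)]+\E_n[(\wh g_u-g_u)Kw]+(\E_n-\E)[g_uKw].
\]
By Cauchy--Schwarz, the first two terms are $O_p(n^{-1/2})$ and $\eta_ns(w)O_p(1)$. The third is $O_p(n^{-1/4})$ by Lemma \ref{lem:basic}(d). Exchanging $u$ and $w$ and adding, we get $|\wh H(w)-H(w)|=R_nO_p(1)$. Since $|H(w)|=O(s(w))$ and $\|\wh\zeta-\zeta\|_n\le\eta_n+|\E_nh|$,
\[
\|\wh H(w)^\top\wh\zeta-H(w)^\top\zeta\|_n\le|\wh H(w)-H(w)|\,\|\wh\zeta\|_n+|H(w)|\,\|\wh\zeta-\zeta\|_n=R_nO_p(1).
\]
Summing the bounds proves the lemma. \qed

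\subsection{Proof of Theorem \ref{thm:main}}

Lemma \ref{lem:key} and \eqref{eq:circ} give $\|\wh\xi_h-\xi^\circ\|_n=o_p(1)$. By Cauchy--Schwarz and the law of large numbers, $\wt\Omega\pto\Omega$.

\emph{The inverse.} If $\Omega$ is invertible, $\lambda_2$ has a positive limit. Then $\wh\Omega^-=\wt\Omega^{-1}$ with probability tending to one, and $\wh\Omega^-\pto\Omega^{-1}$. Otherwise $\Omega$ has rank one, so $\lambda_1\pto\operatorname{tr}\Omega>0$, $\lambda_2\pto0$, and
\begin{equation}\label{eq:top}
\lambda_1^{-1}\gamma_1\gamma_1^\top=\lambda_1^{-2}\big(\wt\Omega-\lambda_2\gamma_2\gamma_2^\top\big)\pto\frac{\Omega}{(\operatorname{tr}\Omega)^2}=\Omega^- .
\end{equation}
It remains to show that $\lambda_2$ is discarded. Fix $v\ne0$ with $\Omega v=0$. For the corresponding $w$,
\begin{equation}\label{eq:rayleigh}
|v|^2\lambda_2\le v^\top\wt\Omega v=\frac n{n-1}\|\wh\xi(w)\|_n^2 .
\end{equation}
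Under $\HH_o$, $\HH_{an}$, and $\HH_{an}'$, take $v=(1,1)^\top$, so that $w=u$. Here $\|Ku\|_{L^4}=\rho_n\|Ka\|_{L^4}=O(n^{-1/4})$. Hence $s(u)=O(n^{-1/4})$, and
\[
\xi(u)=2\big(uKu-\E[uKu]-\E[GKu]^\top\xi_\theta\big)
\]
has $L^2$ norm $O(n^{-1/4})$. Lemma \ref{lem:key} and \eqref{eq:rayleigh} give $\lambda_2=O_p(n^{-1/2})=o_p(c_n)$. Under $\HH_a$, $\E\xi(w)^2=v^\top\Omega v=0$, so they give $\lambda_2=(n^{-1/2}+\eta_n^2)O_p(1)$, which is $o_p(c_n)$ by Assumption \ref{as:plug}(c). In every case $\PP(\lambda_2>c_n)\to0$, and \eqref{eq:top} yields $\wh\Omega^-\pto\Omega^-$.

\emph{Parts (i)--(iii).} We have $\Omega_o^-=ee^\top/(4\sigma^2)$ and $e^\top\Omega_oe=4\sigma^2$. By Theorem \ref{thm:clt},
\[
T_{h,n}=\Big(\frac{\sqrt n\,e^\top\wh\delta_h}{2\sigma}\Big)^2+o_p(1)\dto\chi^2_1\Big(\frac{(e^\top\mu)^2}{4\sigma^2}\Big).
\]
The three values of $\mu$ give the non-centrality parameters $0$, $b_o$, and $b_o'$. The limit laws are continuous, so the rejection probabilities converge.

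\emph{Part (iv).} If $\delta_h\notin\mathcal M_0$, then $\delta_h^\top\Omega_a^-\delta_h>0$. As $\wh\delta_h\pto\delta_h$, we have $T_{h,n}/n\ge\delta_h^\top\Omega_a^-\delta_h+o_p(1)$, and so $T_{h,n}\pto\infty$. In the rank-one case this inequality follows from \eqref{eq:top} alone, because the second term of $\wh\Omega^-$ is positive semi-definite. \qed

\section{The Role of the Regularity Conditions}\label{sec:examples}

This section is not used in the proof. Let $Z=(Z^{(1)},Z^{(2)})$ consist of two independent uniform signs, which we abbreviate to $S$ and $S'$. Take $h=S'$ and $K(z,z')=\exp(-|z-z'|^2/2)$. Then $KS=\kappa S$ and $KS'=\kappa S'$, where $\kappa=(1-\exp(-4))/4$. Let $Y\sim\mathcal N(0,1)$ and $W\sim\mathcal U(0,1)$ be independent of each other and of $Z$, and let $X=(Y,W,Z)$ and $\theta_o=0$. Each example satisfies Assumption \ref{as:jt}, and $\xi_h$ has moments of all orders.

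\paragraph{Assumption \ref{as:dom}.}
Let $\phi$ be a smooth probability density supported on $[1,2]$, let $\wh\theta=\E_nY$, and let
\[
U(X;\theta)=Y-\theta+S'\phi(W/|\theta|),\qquad U(X;0)=Y.
\]
For each $X$ the last term vanishes near $\theta=0$, and for each $\theta$ its derivative is bounded. The null holds, with $\sigma=\kappa$. Given $\wh\theta$ with $0<|\wh\theta|\le1/2$, the variables $b_i=\phi(W_i/|\wh\theta|)$ are $iid$ with mean $|\wh\theta|$ and second moment $O(|\wh\theta|)$. So $\E_nb=|\wh\theta|+o_p(n^{-1/2})$ and $\|\wh u-u\|_n=O_p(n^{-1/4})$. As $|K|\le1$, also $\|K_n\wh u\|_n=O_p(n^{-1/2})$. Identity \eqref{eq:split} now gives
\[
\wh\delta_h=\kappa\big(\E_n[YS']+|\E_nY|\big)e+o_p(n^{-1/2}).
\]
If $\wh\Omega^-\pto\Omega_o^-$, then $T_{h,n}\dto(N_1+|N_2|)^2$ for independent standard normal $N_1,N_2$. This limit has mean $2$ and is not $\chi^2_1$. The two claims of the theorem under $\HH_o$ therefore cannot both hold.

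\paragraph{Assumption \ref{as:plug}(a).}
Let $U(X;\theta)=Y-\theta S'$, estimated by least squares, so that $\xi_\theta=YS'$. The null holds, and $\xi(h)=\kappa YS'-\kappa\xi_\theta=0$. Thus $\Omega_o=\Omega_o^-=0$, although $h$ is non-degenerate. Since $\lambda_1\pto0$, $\wh\Omega^-$ cannot converge.

\paragraph{Assumption \ref{as:plug}(c).}
Let $q(t)=1/\log(2+1/|t|)$ with $q(0)=0$, and let
\[
U(X;\theta)=S-\theta-S\int_0^\theta q(t)\,dt,\qquad \wh\theta=\E_nS,\qquad \wh\xi_\theta=S-\wh\theta .
\]
Then $\HH_a$ holds, and $G(X;\theta)=1+q(\theta)S$ is bounded and continuous. We have $\xi(u)=0$ and $\xi(h)=2\kappa SS'$, so $\Omega_a=4\kappa^2ee^\top$ has rank one. With probability tending to one, $|\wh\theta|\ge1/n$, and hence $\wh q:=q(\wh\theta)\ge1/\log(2+n)$. By \eqref{eq:rootn}, $\E_n[\wh GK_n\wh u]=\kappa\wh q+O_p(n^{-1/2})$. Together with the bound on the products in the proof of Lemma \ref{lem:key}, this gives
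\[
\|\wh\xi(u)/\wh q+2\kappa S\|_n=o_p(1),\qquad\text{while}\qquad\|\wh\xi(h)-2\kappa SS'\|_n=o_p(1).
\]
As $S$ and $SS'$ are orthonormal, $\det\wt\Omega/\wh q^{\,2}\pto16\kappa^4$. Since $\lambda_1\pto8\kappa^2$, it follows that $\lambda_2/\wh q^{\,2}\pto2\kappa^2$. So $\lambda_2\pto0$, yet $\lambda_2>Cn^{-1/2+\iota}$ with probability tending to one, and $\wh\Omega^-$ diverges.

\end{document}
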